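# Statistical Robust Chinese Remainder Theorem for Multiple Numbers: Missing and Spurious Residues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical robust Chinese Remainder Theorem (CRT) reconstructs $N$ numbers from unordered noisy residues by clustering the residues on a small circle. Its theory assumes that every sampler returns exactly one residue of every number. It offers two maximum a posteriori (MAP) estimators. The MAP of the classification alone is found by sorting when the circle can be cut, and the joint MAP of classification and common residues is approached by local search. We ask what becomes of these estimators when residues may be missing or spurious. The first becomes NP-hard, even if each sampler misses at most one residue and a cutting point is known. The second can be computed exactly in polynomial time, for any number of samplers and any pattern of missing and spurious residues. The algorithm replaces each missing residue by an interval, which makes the problem submodular. We also prove that the underlying multidimensional assignment problem has no integrality gap and that its optimal value is convex in $N$. Exact polynomial-time algorithms follow for chromatic $k$-means and for barycenters of point patterns, on a line or a circle.

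## I. Introduction

Many sensors observe a quantity only up to a period. An undersampled tone shows its frequency modulo the sampling rate, and a radar echo shows a range modulo the unambiguous distance. When several targets are present, each sampler reports a list of peaks, and the targets must be recovered from these lists by some form of the CRT.

Such lists come from a detector with a threshold. A faded tone is left out, and a burst of noise is reported as a peak. The lists then have different lengths, and the number of targets may itself be unknown. Two lines of work bear on this situation.

- **Robust reconstruction:** For moduli with a common factor $\Gamma$, closed-form and maximum likelihood robust CRT for one number were given in [3], [4]. Deterministic schemes for several numbers appear in [5], [7], and [6] also allows a limited number of samplers to make arbitrary errors. Du, Wang and Xiao [1] introduced the statistical approach, continued in [2]. They reduce all residues modulo $\Gamma$ and cluster them there. Their first algorithm finds the MAP classification by sorting, given that the circle has a cutting point. Their second alternates between the classification and the common residues and reaches a local optimum. Both algorithms need complete lists.

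- **Association of incomplete lists:** With misses and false alarms, association across $L$ sensors is an $L$-dimensional assignment problem. It is NP-hard in general and is usually treated by Lagrangian relaxation [8]. Close relatives are barycenters of point patterns, computed by a local heuristic in [9], and chromatic $k$-means, approximated in time exponential in $k$ in [10]. If mass may be split, barycenters are linear programs [11] and are computable in polynomial time in fixed dimension [12]. A split solution does not classify the residues, however, and finding sparse barycenters is NP-hard in the plane [13]. On a line, two extreme cases are classical: complete lists are matched by sorting [14], and lists of length one give ordinary $k$-means [15]. We know of no earlier exact polynomial-time algorithm for general lists, even on a line.

In this paper we ask whether the two estimators of [1] can still be computed when the lists are damaged. For complete lists with a cutting point, they minimize the same sum of squares. For damaged lists their complexities separate, and the estimator that was solved exactly in [1] is the one that becomes hard. The contributions are as follows.

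- The MAP of the classification alone is NP-hard with at most one missing residue per sampler. With more missing residues, it is NP-hard to approximate within a factor $\exp(N^{1-\epsilon})$ (Theorem 1).
- The joint MAP is exactly computable in polynomial time, with no assumption on the lists or on the noise level (Theorem 2). On a grid, one minimum cut suffices.
- For each $N$, the linear relaxation of the assignment problem is exact. This gives optimality certificates and makes the selection of $N$ a convex problem (Theorem 3).
- With redundant moduli and separated common residues, reconstruction is robust even if every sampler is damaged (Theorem 4).

Part II sets up the model. Parts III and IV treat the two estimators. Part V covers unknown $N$ and error correction, and Part VI lists the remaining questions.

## II. Background

Write $[n]=\{1,\dots,n\}$, let $\langle x\rangle_m\in[0,m)$ be the residue of $x$ modulo $m$, and put $d_\Gamma(x,y)=\min_{j\in\mathbb Z}|x-y+j\Gamma|$. As in [1], the moduli are $m_l=\Gamma M_l$ for $l\in[L]$, with the $M_l$ pairwise coprime. The numbers $Y_1,\dots,Y_N$ are independent and uniform on $[0,\Gamma\prod_l M_l)$. We write $Y_i=k_i\Gamma+\mu_i$, where $\mu_i\in[0,\Gamma)$ is the *common residue*.

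We add the usual detection model of multi-target tracking [8]. Sampler $l$ detects each $Y_i$ with probability $p_l\in(0,1)$. On detection it reports $\langle Y_i+\Delta_{il}\rangle_{m_l}$, where $\Delta_{il}\sim\mathcal N(0,\sigma_l^2)$. It also reports a Poisson number of spurious residues, with mean $\beta_l$, each uniform on $[0,m_l)$. All these choices are independent. The resulting list $R_{1l},\dots,R_{n_ll}$ is given in random order.

A *classification* is a tuple $K=(K_1,\dots,K_L)$, where $K_l$ is an injective map from a subset of $[N]$ to $[n_l]$. Its $i$th *cluster* is $C_i=\{(a,l):K_l(i)=a\}$. If $K_l(i)$ is undefined, sampler $l$ has a *hole* at $i$. Residues in no cluster are declared spurious. Put

$$
w_l=\frac1{2\sigma_l^2},\qquad \lambda_l=\log\frac{p_l\,\Gamma\sqrt{w_l/\pi}}{(1-p_l)\beta_l}. \tag{1}
$$

**Table I. List of Notations**

| Notation | Meaning |
|---|---|
| $N$, $L$ | Numbers of estimands and of samplers |
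| $n_l$, $n$ | Length of list $l$, and $n=\sum_l n_l$ |
| $R_{al}$, $r_{al}$ | An observed residue, and $r_{al}=\langle R_{al}\rangle_\Gamma$ |
| $K_l$, $C_i$ | Classification of list $l$, and cluster $i$ |
| $w_l$, $\lambda_l$ | Weight of sampler $l$, and reward for using one of its residues |
| $V(N)$ | Optimal value of the joint MAP problem |

The reduction to the small circle made in [1] remains valid.

**Lemma 1.** *The posterior of the classification satisfies*

$$
\Pr(K\mid R)\propto\prod_{i=1}^N I(C_i),\qquad I(C)=\int_0^\Gamma\prod_{(a,l)\in C}\Big(e^{\lambda_l}\sum_{j\in\mathbb Z}e^{-w_l(r_{al}+j\Gamma-t)^2}\Big)dt. \tag{2}
$$

*The joint MAP of $K$, the common residues and the errors of the detected residues is obtained by minimizing*

$$
E(\mu,K)=\sum_{i=1}^N\ \sum_{(a,l)\in C_i}\big(w_l\,d_\Gamma^2(r_{al},\mu_i)-\lambda_l\big). \tag{3}
$$

*Proof.* Let $s_l$ be the size of the domain of $K_l$. Given $Y$, the joint density of $K_l$, its errors and list $l$ is

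$$
\frac{e^{-\beta_l}}{n_l!}\Big(\frac{\beta_l}{m_l}\Big)^{n_l-s_l}p_l^{s_l}(1-p_l)^{N-s_l}\prod_{i\in\operatorname{dom}K_l}\sqrt{\frac{w_l}\pi}\,e^{-w_l\Delta_{il}^2},
$$

provided that $Y_i+\Delta_{il}\equiv R_{K_l(i)l}\pmod{m_l}$ for each detected $i$. By the CRT, the variables $k_i\bmod M_l$ are independent and uniform, and they are independent of $\mu$. Hence, if the required congruences hold modulo $\Gamma$, they hold modulo the $m_l$ with probability $\prod_lM_l^{-s_l}$.

After averaging over the $k_i$, the posterior is therefore proportional to $\prod_l\prod_{i\in\operatorname{dom}K_l}e^{\lambda_l-w_l\Delta_{il}^2}$, subject to $\mu_i+\Delta_{il}\equiv r_{K_l(i)l}\pmod\Gamma$. Summing over the errors and integrating over $\mu$ gives (2). Maximizing over the errors gives (3). ∎

For complete lists, (3) is the objective of the second algorithm of [1], obtained there by keeping the largest term of each wrapped Gaussian. We write $V(N)=\min E$.

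If $\beta_l=0$, then $n_l\le N$, every residue of list $l$ must be used, and the factor $e^{\lambda_l}$ is omitted from (2). In (3) this is enforced by any $\lambda_l>w_l\Gamma^2/4$, because filling a hole with an unused residue then lowers $E$.

## III. Estimator One: Hardness of Maximum a Posteriori Classification

In this part there are no spurious residues, and all weights equal $w$. We first remove the wrapping from (2). We then encode an exact cover problem in the positions of the holes.

For $x\in\mathbb R^c$ with mean $\bar x$, let

$$
S(x)=\sum_u(x_u-\bar x)^2=\frac1c\sum_{u<v}(x_u-x_v)^2. \tag{4}
$$

Let $S(C)$ be this quantity for the values $r_{al}$ in a cluster $C$. For a classification with no empty cluster, define

$$
\Psi(K)=\sum_{i=1}^N\Big(wS(C_i)+\tfrac12\log|C_i|\Big). \tag{5}
$$

The logarithmic term is constant for complete lists. Once holes are present, it is the source of the hardness.

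**Lemma 2.** *Suppose that all $r_{al}$ lie in $[0,X]$, that $0<\eta\le1$, and that*

$$
\Gamma>2X,\qquad \frac{w\Gamma^2}{4L}\ge wLX^2+\log\frac{6L}\eta .
$$

*Then, over the classifications with no empty cluster, $\log\Pr(K\mid R)+\Psi(K)$ varies by at most $N\eta$.*

*Proof.* Let $x\in\mathbb R^c$ list the values in $C$. Summing over a common shift of all the integers $j$ unfolds the integral in (2) to the real line. Thus

$$
I(C)=\sqrt{\frac{\pi}{wc}}\sum_{j\in\mathbb Z^c,\ j_1=0}e^{-wS(x+j\Gamma)}.
$$

Keeping only the pairs $(1,v)$ in (4) gives $S(x+j\Gamma)\ge\frac{\Gamma^2}{4L}\sum_vj_v^2$. Put $\theta=e^{-w\Gamma^2/(4L)}$, so that $\theta\le1/(6L)$. The terms with $j\ne0$ sum to at most

$$
(1+3\theta)^L-1\le6L\theta\le\eta e^{-wLX^2}\le\eta e^{-wS(x)}.
$$

So $I(C)$ lies between $1$ and $1+\eta$ times its term $j=0$. Multiplying over the clusters proves the claim. ∎

In Exact Cover by 3-Sets, one is given three-element subsets $T_1,\dots,T_N$ of $[B]$, where $3\mid B$, and asks whether some of them partition $[B]$. This problem is NP-complete [16]. We may assume that $N\ge2$ and that every element lies in some $T_i$. Concave functions of cluster sizes are known to make covering problems hard, as in minimum entropy set cover [17]. Here the set system must be expressed by points on a line.

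Let $\chi_b(i)=0$ if $b\in T_i$, and $\chi_b(i)=1$ otherwise. Set

$$
L=36NB^4,\qquad A=L-B,\qquad w=B^2/L^2.
$$

Each of $A$ *anchor* samplers returns $4,8,\dots,4N$. For each $b\in[B]$, one further sampler returns the $N-1$ increasing values

$$
x_{ab}=4a+2+\chi_b(a+1)-\chi_b(a),\qquad a\in[N-1].
$$

**Lemma 3.** *There is a number $\Psi_0$ with the following properties. If an exact cover exists, then some $K$ has $\Psi(K)\le\Psi_0$. From any $K$ with $\Psi(K)<\Psi_0+1/(4L^2)$, an exact cover can be read off.*

*Proof.* Match the values of sampler $b$ to the anchor values other than $4i$. By the rearrangement inequality, the least sum of squared differences is

$$
\sum_{a<i}(x_{ab}-4a)^2+\sum_{a\ge i}(4a+4-x_{ab})^2=c_b+8\chi_b(i) \tag{6}
$$

for a constant $c_b\in[0,9N]$. The equality holds because passing from $i$ to $i+1$ changes the left side by $8(\chi_b(i+1)-\chi_b(i))$. Put $c_0=\sum_bc_b\le9NB$ and

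$$
\Psi_0=wc_0+\frac N2\log L+\frac B6\log\Big(1-\frac3L\Big).
$$

Given an exact cover, put all anchor values $4i$ in $C_i$. Give sampler $b$ its hole at the covering set that contains $b$, and match its values in order. Then

$$
\sum_iS(C_i)\le\sum_i\sum_{x\in C_i}(x-4i)^2=c_0.
$$

Exactly $B/3$ clusters have size $L-3$, and the others have size $L$. So $\Psi\le\Psi_0$.

Now take any $K$, and number its clusters so that the first anchor puts $4i$ in $C_i$. Let $h_i$ be the number of holes at $i$. Then $|C_i|=L-h_i$ and $\sum_ih_i=B$. Call $K$ *regular* if all anchors put $4i$ in $C_i$ for every $i$, and each sampler $b$ has its hole at a set containing $b$.

For two samplers $l,l'$, let $P_{ll'}$ be the sum of squared differences between their values, over the clusters that contain a value of each. By (4),

$$
\sum_iS(C_i)\ge\frac1L\sum_{l<l'}P_{ll'}.
$$

By (6), the pairs formed by an anchor and a non-anchor contribute at least $Ac_0$ to the last sum. An irregular $K$ contributes at least $8A$ more:

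- If the anchors do not all agree, at least $A-1$ pairs of anchors differ, and each such pair contributes at least $32$.
- If they agree but sampler $b$ has its hole at a set not containing $b$, then (6) adds $8$ for each of the $A$ anchors.

Let $\iota=1$ if $K$ is irregular, and $\iota=0$ otherwise. Since $A\ge L/2$,

$$
\sum_iS(C_i)\ge\frac AL(c_0+8\iota)\ge c_0-\frac{9NB^2}L+4\iota.
$$

With $\phi(h)=\log(1-h/L)-\frac h3\log(1-3/L)$, the choice of $w$ and $L$ gives

$$
\Psi(K)-\Psi_0\ge-\frac1{4L^2}+\frac{4B^2}{L^2}\,\iota+\frac12\sum_i\phi(h_i). \tag{7}
$$

For $0\le h\le B$ we have $\phi(h)\ge-h^2/L^2$. The last term of (7) is thus at least $-B^2/(2L^2)$. If $K$ is irregular, the right side of (7) therefore exceeds $1/(4L^2)$.

If $K$ is regular, then every $h_i\le3$. We have $\phi(0)=\phi(3)=0$ and $\phi''\le-1/L^2$, so $\phi(1),\phi(2)\ge1/L^2$. The right side of (7) is then at least $1/(4L^2)$, unless every $h_i$ is $0$ or $3$. In that remaining case, the sets with $h_i=3$ form an exact cover. ∎

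**Theorem 1.** *Consider instances with no spurious residues, equal variances, polynomially bounded integer moduli, and integer residues in $[0,\Gamma/2)$.*

*(a) Maximizing $\Pr(K\mid R)$ is NP-hard, even if each sampler misses at most one residue.*

*(b) For each fixed $\epsilon\in(0,1)$, with no bound on the misses, it is NP-hard to find a classification whose posterior is within a factor $\exp(N^{1-\epsilon})$ of the maximum.*

*Proof.* Let the $M_l$ be the first $L$ primes, and take $p_l=1/2$ and $R_{al}=r_{al}$. The anchors ensure that no cluster is empty.

(a) Use the instance above, with $X=4N$ and $\eta=1/(8NL^2)$. A polynomially bounded integer $\Gamma$ satisfies Lemma 2. If an exact cover exists, every MAP classification has $\Psi\le\Psi_0+1/(8L^2)$. By Lemma 3 it reveals a cover.

(b) Let each sampler return $U=\lceil(16NL^2)^{1/\epsilon}\rceil$ copies of its list, shifted by $0,\Lambda,\dots,(U-1)\Lambda$. There are now $UN$ estimands. Choose a polynomially bounded integer $\Lambda>4N$ with

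$$
w(\Lambda-4N)^2/2>U(\Psi_0+1).
$$

Then choose $\Gamma$ by Lemma 2, with $X=U\Lambda$ and $\eta=1/(16NL^2)$.

Suppose that an exact cover exists. Since $(UN)^{1-\epsilon}\le U/(16L^2)$, any classification within the stated factor has

$$
\Psi\le U\Psi_0+U/(8L^2).
$$

All terms of (5) are nonnegative, and a cluster that meets two copies has $S\ge(\Lambda-4N)^2/2$. Hence no cluster meets two copies. Each cluster contains one value of the first anchor, so each copy is divided into exactly $N$ clusters, and $\Psi$ is the sum over the copies. Some copy has $\Psi\le\Psi_0+1/(8L^2)$, and Lemma 3 applies to it. ∎

In these instances all residues lie in less than half of the circle. Every classification is therefore *proper* in the sense of [1], with a known cutting point. The same proof applies to $e^{-\Psi}$ itself, which is the form that the conditional likelihood of [1] takes for incomplete lists.

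## IV. Estimator Two: Exact Joint Estimation by Interval Completion

We now minimize (3) for arbitrary $w_l>0$ and real $\lambda_l$. Candidate common residues will be called *centers*.

Alternating between $K$ and $\mu$ is not enough. Let four samplers return the single values $0,2,x,2x$, where $x>4$. Take $N=3$, $\Gamma=4x$, unit weights and no spurious residues. The centers $0,2,3x/2$ form a fixed point with squared error $x^2/2$, while the optimum is $2$.

Discard the empty lists. Sort each remaining list so that $0\le r_{1l}\le\dots\le r_{n_ll}<\Gamma$, and extend it to all $a\in\mathbb Z$ by $r_{a+n_l,l}=r_{al}+\Gamma$. Sorted centers are extended by $\mu_{i+N}=\mu_i+\Gamma$.

For use in Part V, we allow a residue to be used several times. A *$q$-assignment* for sampler $l$ is a partial map $K_l$ from the centers to $[n_l]$ that takes each value at most $q$ times. Its cost is

$$
\sum_{i\in\operatorname{dom}K_l}\big(w_ld_\Gamma^2(r_{K_l(i)l},\mu_i)-\lambda_l\big).
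$$

Let $F_l^q(\mu)$ be the least such cost. Then $V(N)=\min_\mu\sum_lF_l^1(\mu)$.

Optimal matchings on a circle do not cross [1, Theorem 2], [18]. The next lemma adds that a hole respects the same order, if it is regarded as an observation lying at its own center.

**Lemma 4.** *Suppose that $\mu_1<\dots<\mu_N$ and $r_{1l}<\dots<r_{n_ll}$ are $N+n_l$ distinct points of $[0,\Gamma)$, and let $K_l$ be an optimal $q$-assignment. If $i\in[N]$ is assigned, let $y_i$ be a point of $r_{K_l(i)l}+\Gamma\mathbb Z$ nearest to $\mu_i$. If $i$ is a hole, let $y_i=\mu_i$. Extend by $y_{i+N}=y_i+\Gamma$. Then $(y_i)_{i\in\mathbb Z}$ is nondecreasing.*

*Proof.* Suppose that $i<j$ and $y_i>y_j$. Then $i\not\equiv j\pmod N$, and they are not both holes.

If both are assigned, exchange their residues. The cost falls by at least $2w_l(\mu_j-\mu_i)(y_i-y_j)>0$.

If $i$ is a hole, then $y_j<\mu_i<\mu_j$, and passing the residue of $j$ to $i$ lowers the cost.

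If $j$ is a hole, then $\mu_i<\mu_j<y_i$, and passing the residue of $i$ to $j$ lowers the cost.

None of these changes alters how often a residue is used, so each contradicts optimality. ∎

The center of a hole is unknown, but the gap of the list in which it lies has only finitely many possibilities. We therefore complete each hole by a whole gap.

**Definition 1.** For $v\in\mathbb Z$, the $v$th *slot* of sampler $l$ is the interval

$$
J_l(v)=[\,r_{\lfloor v/2\rfloor,l},\ r_{\lceil v/2\rceil,l}\,].
$$

Even slots are residues, and odd slots are the gaps between them. Let $o(v)$ be the least odd integer that is at least $v$. Let $\mathcal Z$ be the set of integer arrays $(z_{il})_{i\in[N],\,l\in[L]}$ such that

$$
-2n_l\le z_{il}\le4n_l,\qquad z_{i+1,l}\ge o(z_{il})\qquad(i\in[N],\ l\in[L]), \tag{8}
$$

with the convention $z_{i+N,l}=z_{il}+2n_l$. Thus each sampler visits its slots in order. It may repeat a gap but not a residue, and it may skip slots.

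Put $H_l(t,v)=\operatorname{dist}(t,J_l(v))^2$, and define

$$
g(v_1,\dots,v_L)=\min_{t\in\mathbb R}\sum_lw_lH_l(t,v_l)-\sum_{l:\,v_l\text{ even}}\lambda_l,\qquad G(z)=\sum_{i=1}^Ng(z_{i1},\dots,z_{iL}). \tag{9}
$$

The function $G$ charges a hole for the distance from its center to its gap. No such charge appears in (3). We show that the charge leaves the optimum unchanged and makes the problem submodular.

**Lemma 5.** *We have $\min_{\mathcal Z}G=V(N)$, and every minimizer of $G$ yields a minimizer of $E$.*

*Proof.* Given $z\in\mathcal Z$, let $t_i$ attain the minimum in (9) for row $i$, and put $\mu_i=\langle t_i\rangle_\Gamma$. If $z_{il}$ is even, let $K_l(i)\in[n_l]$ be congruent to $z_{il}/2$ modulo $n_l$. Otherwise leave a hole.

The extended sequence $(z_{il})_{i\in\mathbb Z}$ repeats no even value, so $K_l$ is injective. The charges for holes are nonnegative, and $d_\Gamma$ is at most the ordinary distance. Hence $E(\mu,K)\le G(z)$.

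Conversely, let $\mu$ be optimal and sorted in $[0,\Gamma)$. It suffices to find, for each $l$, a column satisfying (8) with

$$
\sum_{i=1}^N\big(w_lH_l(\mu_i,z_{il})-\lambda_l\mathbf 1[z_{il}\text{ even}]\big)\le F_l^1(\mu). \tag{10}
$$

The columns satisfying (8) form a finite set that does not depend on the positions of the points. Both sides of (10) are continuous in those positions. By an order-preserving perturbation, we may therefore assume that the points are distinct.

Apply Lemma 4 with $q=1$. If $i$ is assigned, then $y_i=r_{al}$ for a unique $a\in\mathbb Z$, and we set $z_{il}=2a$. Since $|y_i-\mu_i|\le\Gamma/2$, we have $1-n_l\le a\le2n_l$. If $i$ is a hole, then $r_{al}<\mu_i<r_{a+1,l}$ for some $0\le a\le n_l$, and we set $z_{il}=2a+1$.

The extended column is nondecreasing because $y$ is. It repeats no even value because $K_l$ is injective. So (8) holds. Every hole has charge zero, and (10) holds with equality. ∎

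Write $\wedge$ and $\vee$ for the entrywise minimum and maximum.

**Lemma 6.** *The set $\mathcal Z$ is closed under $\wedge$ and $\vee$, and*

$$
G(z\wedge z')+G(z\vee z')\le G(z)+G(z').
$$

*Proof.* The first claim holds because $o$ is nondecreasing. For the second, write

$$
H_l(t,v)=(r_{\lfloor v/2\rfloor,l}-t)_+^2+(t-r_{\lceil v/2\rceil,l})_+^2 .
$$

Each term has the form $\varphi(t-s(v))$, with $\varphi$ convex and $s$ nondecreasing. For $t\le t'$ and $s\le s'$, convexity gives

$$
\varphi(t-s)+\varphi(t'-s')\le\varphi(t-s')+\varphi(t'-s).
$$

Hence, for all $t,t',v,v'$,

$$
H_l(t\wedge t',v\wedge v')+H_l(t\vee t',v\vee v')\le H_l(t,v)+H_l(t',v'). \tag{11}
$$

Let $t$ and $t'$ attain the minimum in (9) for row $i$ of $z$ and of $z'$. Use $t\wedge t'$ for row $i$ of $z\wedge z'$, and $t\vee t'$ for row $i$ of $z\vee z'$. By (11), the total of the distance terms does not increase. The total reward is unchanged, because $z_{il}\wedge z'_{il}$ and $z_{il}\vee z'_{il}$ are the numbers $z_{il},z'_{il}$ in some order. Summing over $i$ proves the inequality. ∎

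We use the following result on submodular minimization [19]; for submodular functions on lattices, see [20]. Let a family of subsets of an $m$-element set be closed under union and intersection. Suppose we know its smallest and largest members and, for each element of the largest, the smallest member containing that element. Then a submodular function on the family can be minimized with a number of evaluations and arithmetic operations polynomial in $m$, and in polynomial time for rational values.

**Theorem 2.** *For arbitrary rational $\Gamma$, residues, weights $w_l>0$ and rewards $\lambda_l$, a global minimizer of (3) can be computed in time polynomial in $N$ and the input length. The number of arithmetic operations is bounded by a polynomial in $N$ and $n$ alone.*

*Proof.* Represent $z$ by the set $\{(i,l,v):-2n_l<v\le z_{il}\}$, in a ground set of size $6Nn$. This turns $\wedge$ and $\vee$ into intersection and union. The family is nonempty, since the array of ones satisfies (8).

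To find the smallest member above given lower bounds, start from those bounds. Whenever a constraint $z_{i+1,l}\ge o(z_{il})$ fails, raise the entry on its left. After $O(Nn)$ increases, either all constraints hold or an upper bound is exceeded. In the latter case no such member exists. This procedure finds the smallest member and the smallest member containing each element. Their union is the largest member.

Evaluating $g$ means minimizing a convex piecewise quadratic function of one variable with at most $2L$ breakpoints. This takes $O(L\log L)$ operations. The theorem now follows from Lemmas 5 and 6. ∎

General submodular minimization is slow in practice. When the centers are only needed on a grid, the layered graph construction of [21] replaces it by a flow computation.

**Corollary 1.** *If the centers are restricted to a finite set $\mathcal T\subset[0,\Gamma)$, then (3) is minimized by one minimum cut in a graph with $O(N(n+|\mathcal T|))$ nodes and $O(Nn|\mathcal T|)$ arcs. If $\mathcal T$ is a uniform grid of step $\gamma$ on the circle, the value found exceeds $V(N)$ by at most $\frac14N\gamma^2\sum_lw_l$.*

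*Proof.* The proof of Lemma 5 is unchanged when $t$ in (9) is restricted to $\mathcal T$. Keep the $t_i$ as variables, and use the Boolean indicators of $z_{il}\ge v$ and of $t_i\ge\tau$ for $\tau\in\mathcal T$.

In these indicators, the objective is a sum of linear terms and products of two variables. The coefficient of each product is $w_l$ times a mixed second difference of $H_l$, which is nonpositive by (11). Such a function is minimized by one cut, with one node per variable and $O(1)$ arcs per term [22]. The constraints are implications between indicators, and they become arcs of infinite capacity.

For the last claim, fix an optimal solution and the nearest lifts of its residues. The center of a nonempty cluster is the weighted mean of those lifts. Moving it by at most $\gamma/2$ raises the cost by at most $\frac14\gamma^2\sum_lw_l$. ∎

The resulting procedure is given below.

> **Algorithm 1: Joint MAP with Missing and Spurious Residues**
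>
> **Input:** $N$, the moduli, the lists $R_{al}$, and the parameters $w_l,\lambda_l$.
>
> 1. Compute $r_{al}=\langle R_{al}\rangle_\Gamma$ and sort each list by these values.
> 2. Minimize $G$ over $\mathcal Z$.
> 3. Read off $\hat\mu$ and $\hat K$ as in Lemma 5.
> 4. For each $(a,l)$ in cluster $i$, round $(R_{al}-\hat\mu_i)/\Gamma$ to the nearest integer and take it as a residue modulo $M_l$. Recover $\hat k_i$ from these residues, with error correction if some moduli are redundant.
>
> **Output:** $\hat Y_i=\hat k_i\Gamma+\hat\mu_i$ for $i\in[N]$.

At the full dynamic range, a cluster with holes determines its number only modulo the least common multiple of the moduli present in it. Redundancy removes this ambiguity, as shown in the next part.

## V. Unknown Number of Estimands and Robustness Strengthening

Damaged lists do not reveal $N$ by their lengths, so we next study how $V$ depends on $N$. The tool is to deal sorted centers into $q$ groups in rotation. This is a form of the dependent rounding used for covering and location problems [23]. Here a single dealing works for all samplers at once.

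**Lemma 7.** *Let $\mu$ be a sorted list of $qN$ centers, and let $\mu^{(c)}=(\mu_c,\mu_{c+q},\dots,\mu_{c+(N-1)q})$ for $c\in[q]$. Then, for every $l$,*

$$
\sum_{c=1}^qF_l^1(\mu^{(c)})\le F_l^q(\mu).
$$

*Proof.* By continuity, assume that all points are distinct. Take an optimal $q$-assignment and the sequence $y$ of Lemma 4.

Fix $a\in[n_l]$. The integers $i$ with $y_i=r_{al}$ represent, modulo $qN$ and without repetition, exactly the centers assigned to residue $a$. There are at most $q$ of them, and they are consecutive because $y$ is nondecreasing. So they are distinct modulo $q$.

The assignment is therefore injective on each $\mu^{(c)}$. The costs of these $q$ restrictions add up to $F_l^q(\mu)$. ∎

Let $C$ range over all sets containing at most one residue from each list, including the empty set. Put

$$
f(C)=\min_t\sum_{(a,l)\in C}\big(w_ld_\Gamma^2(r_{al},t)-\lambda_l\big).
$$

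**Theorem 3.** *For every integer $N\ge0$, the linear relaxation of the assignment problem is exact:*

$$
V(N)=\min\Big\{\sum_C\alpha_Cf(C):\ \alpha\ge0,\ \sum_C\alpha_C=N,\ \sum_{C\ni(a,l)}\alpha_C\le1\text{ for all }(a,l)\Big\}. \tag{12}
$$

*Consequently $2V(N)\le V(N-1)+V(N+1)$ for $N\ge1$, and*

$$
V(N)=\max_{u\ge0}\Big[N\min_t\sum_l\min\Big\{0,\ \min_a\big(w_ld_\Gamma^2(r_{al},t)-\lambda_l+u_{al}\big)\Big\}-\sum_{a,l}u_{al}\Big]. \tag{13}
$$

*Proof.* The case $N=0$ is trivial. Let $V^*$ be the right side of (12). Every classification gives a feasible integer point, so $V^*\le V(N)$.

The feasible region is a rational polytope. Take an optimal vertex $\alpha$, with common denominator $q$. For each $C$, place $q\alpha_C$ centers at a point attaining $f(C)$, and assign the residues of $C$ to each of them. This gives $qN$ centers and a $q$-assignment for every sampler, with total cost $qV^*$. Sort the centers. By Lemma 7,

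$$
qV(N)\le\sum_{c=1}^q\sum_lF_l^1(\mu^{(c)})\le\sum_lF_l^q(\mu)\le qV^*.
$$

This proves (12). The average of feasible points for $N-1$ and $N+1$ is feasible for $N$, which gives convexity. Equation (13) is linear programming duality, with multipliers $u_{al}$ on the constraints of the residues. ∎

Thus Lagrangian relaxation has no duality gap here, and $n$ numbers $u_{al}$ suffice to certify that a solution is globally optimal. Moreover, $V(N)$ plus any convex penalty on $N$ is convex. Bisection minimizes it over $0\le N\le n$ with $O(\log n)$ calls to Theorem 2.

The constraint that the total mass is an integer cannot be dropped from (12). Take $\Gamma=3$, unit weights, large rewards, the three lists $\{0\},\{1\},\{2\}$, and a fee of $3/2$ per cluster. Apart from the rewards, the best classification costs $7/2$. Giving weight $1/2$ to each of the three pairs costs only $3$.

The results also cover two problems mentioned in Part I. *Chromatic $k$-means* [10] minimizes the sum of squares over partitions into $k$ clusters, each containing at most one point of each color. The *barycenter of order $\rho$* of weighted point patterns of sizes $n_l$, with penalty $\kappa>0$ [9], is a pattern of any size $N$ that minimizes

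$$
\sum_lw_l\min\Big\{\kappa^\rho(n_l+N-2s)+\sum_{\text{pairs}}\operatorname{dist}^\rho\Big\}.
$$

The inner minimum is over matchings between the barycenter and pattern $l$, where $s$ is the number of matched pairs. For $\rho=1$ on a line, this is the prototype under the spike time distance [24].

**Corollary 2.** *On a line or a circle, chromatic $k$-means and point pattern barycenters of orders $1$ and $2$ are exactly computable in polynomial time.*

*Proof.* Data on a line can be placed in $[0,\Gamma/2]$ for a large $\Gamma$. Replacing a center $t>\Gamma/2$ by $\Gamma-t$ increases no distance to the data. So the line reduces to the circle.

Chromatic $k$-means is (3) with unit weights and large rewards. For the barycenter of order $2$, take $\lambda_l=2w_l\kappa^2$ and minimize $V(N)+N\kappa^2\sum_lw_l$ over $0\le N\le n$.

Lemmas 4–6 hold with any exponent $\rho>1$ in place of the square, since the exchange in Lemma 4 needs only strict convexity. Lemmas 5 and 6 pass to $\rho=1$ by continuity. In that case $g$ is the minimum of a piecewise linear function, and the same algorithm applies. ∎

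Finally, we return to reconstruction. As in [1], [6], we use redundant moduli to correct the remaining mistakes. A hole is an erasure, and a spurious residue inside a cluster is an error.

Let $M_1<\dots<M_L$, and suppose that $0\le Y_i<\Gamma Q$, where $Q+2\le\prod_{l\le L_0}M_l$. An integer in $[0,\prod_{l\le L_0}M_l)$ can be recovered in polynomial time from $L'$ of its residues, if at most $(L'-L_0)/2$ of them are wrong [25].

**Theorem 4.** *Let $\delta>0$, and suppose that:*

1. *all errors satisfy $|\Delta_{il}|\le\delta$, $\Gamma>10\delta$, and $d_\Gamma(\mu_i,\mu_j)>10\delta$ for $i\ne j$;*
2. *each number is missed by at most $h$ samplers;*
3. *each closed arc of length $8\delta$ on the small circle contains spurious residues of at most $s$ samplers;*
4. *$2h+6s<L$ and $h+2s\le L-L_0$.*

*Then Algorithm 1 with $w_l=1$ and $\lambda_l=16\delta^2$ gives, after relabeling, $|\hat Y_i-Y_i|<3\delta$ for all $i$.*

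*Proof.* Scale so that $\delta=1$. A residue at distance $d$ from its center earns $16-d^2$, and the algorithm maximizes the total earnings. Every used residue therefore has $d\le4$. So each cluster holds at most $s$ spurious residues, which together earn at most $16s$.

Let $\mathcal A_i$ be the closed arc of radius $5$ about $\mu_i$. These arcs are disjoint, and only a center in $\mathcal A_i$ can use a genuine residue of $Y_i$.

Suppose that some $\mathcal A_i$ contains no center. Then one of two cases occurs.

- Some center lies outside all the arcs. Deleting it loses at most $16s$.
- Two centers lie in the same $\mathcal A_j$. Replace them by one center at $\mu_j$ that keeps their genuine residues, which come from distinct samplers. This loses at most $L+32s$.

In either case a center is freed. Placing it at $\mu_i$ earns at least $15(L-h)>L+32s$, which contradicts optimality. Hence each $\mathcal A_i$ contains exactly one center $\hat\mu_i$.

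Let $\nu\ge L-h$ be the number of genuine residues of $Y_i$. If $d_\Gamma(\hat\mu_i,\mu_i)\ge3$, cluster $i$ earns at most $12\nu+16s$. A center at $\mu_i$ would earn at least $15\nu$, which is larger because $\nu>6s$. Thus $d_\Gamma(\hat\mu_i,\mu_i)<3$.

Every genuine residue of $Y_i$ is now at distance less than $4$ from $\hat\mu_i$, and no other center uses it. So a sampler that detected $Y_i$ has no hole at $i$. Cluster $i$ therefore has at most $h$ holes and at most $s$ spurious residues.

Let $k$ be the integer with $|k\Gamma+\hat\mu_i-Y_i|<3$. Then $-1\le k\le Q$. Since $4/\Gamma<1/2$, Step 4 obtains $k\bmod M_l$ from every genuine residue in the cluster. Adding one to each value, we know the residues of $k+1\in[0,Q+1]$ up to $h$ erasures and $s$ errors. As $h+2s\le L-L_0$, the decoder recovers $k$. ∎

The guarantee of [6] requires most samplers to be free of large errors, but it needs no separation of the common residues. Theorem 4 needs separation. In return, every sampler may miss some numbers and report spurious ones, and the dynamic range is that of a single number.

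## VI. Conclusion and Prospect

We have determined the complexity of both estimators of statistical robust CRT when residues may be missing or spurious. Integrating out the common residues introduces a concave function of the cluster sizes, and the MAP classification becomes NP-hard. Keeping them as unknowns gives a problem that is submodular once holes are completed by intervals. That problem is exactly solvable in polynomial time, has an exact linear relaxation, and has a value convex in the number of estimands.

Three questions remain. The hard instances of Theorem 1 contain common residues that are much closer together than the noise level, and we do not know whether the first estimator stays hard when they are well separated. Theorem 2 maximizes over the number of turns that each error makes around the small circle, so it does not cover the variant that sums over these turns. Lastly, our results are theoretical. It would be useful to find an exact algorithm with a low-degree running time, and to compare Corollary 1 with local search on measured data.
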